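# From Action Robustness to Model Robustness in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Action robust reinforcement learning trains a policy against an adversary that tampers with its actions, in the hope that the policy will then withstand errors in the model. So far this has been justified only for errors that a change of action can reproduce, a condition that fails in underactuated systems. We remove this condition. Consider a system with process noise of scale $\sigma$ in which nearby trajectories can be steered together. We prove that the loss of any Markov policy under adversarial overrides of probability $\alpha$ bounds, up to a factor $1/(1-\alpha)$, its loss under every model error of size $c\alpha\sigma$. The constant $c$ does not depend on the horizon, the reward or the regularity of the policy. For linear systems such a guarantee holds if and only if the system is stabilizable, and the order $\alpha\sigma$ is optimal. For finite MDPs we characterize the tolerated error by a Poincaré constant of the nominal model. In contrast, an adversary that only adds perturbations to the actions may certify exponentially less.

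## 1. Introduction

A policy trained in a simulator is deployed on a system whose masses, friction and external forces are slightly different. Robust MDPs (Iyengar, 2005; Nilim & El Ghaoui, 2005) address this by optimizing against a set of models, which the designer must specify and be able to simulate. Tessler, Efroni and Mannor (2019) proposed a simpler recipe: leave the simulator alone and attack the actions. In their *probabilistic* criterion (PR-MDP) an adversary replaces the action with probability $\alpha$. In their *noisy* criterion (NR-MDP) it shifts every action by an amount of order $\alpha$. Their experiments showed that the resulting policies also withstand changes in the model, and they suggested that action robustness acts as a regularizer.

It is not clear why this should work. The uncertainty set of a PR-MDP contains only transitions that some action can produce, which control theory calls *matched* errors. However, a robot has fewer actuators than state variables, so almost every model error is unmatched. One might let the adversary imitate the error over several steps. But the policy reacts to the intermediate states, possibly discontinuously, and the PR adversary cannot choose when it acts. General perturbation bounds do not settle the matter either, since they deteriorate with the horizon, the number of states or the Lipschitz constant of the closed loop.

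We determine when action robustness implies robustness to unmatched errors.

1. In a noisy system where nearby trajectories can be steered together, the PR loss of a policy bounds its loss under all small model errors (Theorem 1). The policy is deployed unchanged and may be any measurable function of the state. The bound is multiplicative, so it also applies to small failure probabilities, and it is uniform in the horizon.
2. For linear systems, stabilizability is necessary and sufficient (Theorem 2). For finite MDPs, one constant of the nominal model determines how much model error the adversary can reproduce, up to a factor proportional to the number of actions (Theorem 5).
3. The two criteria differ sharply. On the double integrator, the PR criterion certifies errors of size $\Theta(\alpha\sigma)$, whereas the NR criterion can miss errors of size $e^{-\Omega(1/\sigma)}$ (Theorem 7).

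As a consequence, PR training in a learned model cannot overfit that model, however rich the policy class is (Corollary 4).

## 2. Preliminaries

### 2.1 Markov Decision Process

Except in Section 3.3, states lie in $\mathbb R^n$ with a norm $|\cdot|$, and actions lie in a compact subset $\mathcal A$ of a Euclidean space. The *nominal model* is
$$s_{t+1}=f(s_t,a_t)+\xi_{t+1}.$$
The noise is i.i.d. with a density $\mu$ that satisfies
$$\mu(x+z)\le e^{|z|/\sigma}\mu(x)\qquad\text{for all }x,z. \tag{1}$$
The basic example, which we call *Laplace noise*, has independent coordinates of density $e^{-|x|/\sigma}/(2\sigma)$ and uses the $\ell_1$ norm. Gaussian noise is treated in Corollary 3.

The map $f$ and the reward $r(s,a)\in[0,1]$ are Borel, and continuous in $a$. An episode ends at the first time $\tau$ at which the state lies in a Borel *failure set* $F$, which may be empty. Policies are Borel and Markov, and may be stochastic. Policies, rewards and failure sets may depend on time. For a given initial state and $\gamma\in(0,1)$, the *loss* of a policy is
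$$\ell(\pi)=1-(1-\gamma)\,\mathbb E^\pi\sum_{t<\tau}\gamma^t r(s_t,a_t)\in[0,1].$$
If $r\equiv1$ then $\ell(\pi)=\mathbb E\gamma^\tau$, which increases to the failure probability as $\gamma\to1$.

### 2.2 Action Robust Criteria

Following Tessler et al. (2019), let the agent propose $a\sim\pi$ and let an adversary propose $b\in\mathcal A$. In the PR-MDP the executed action is $b$ with probability $\alpha\in(0,1]$, and $a$ otherwise. In the NR-MDP, where $\mathcal A$ is convex, it is $(1-\alpha)a+\alpha b$. We write $\ell_{P,\alpha}(\pi)$ and $\ell_{N,\alpha}(\pi)$ for the largest loss the adversary can cause. Both are computed in the nominal model. The adversary solves an MDP, so allowing it to use the history does not change these values.

### 2.3 Model Errors

**Definition 1.** An *$\varepsilon$-perturbation* is a system
$$s_{t+1}=f(s_t,a_t)+w_t+\xi_{t+1},\qquad |w_t|\le\varepsilon,$$
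where $w_t$ is chosen with knowledge of the history up to $(s_t,a_t)$, before $\xi_{t+1}$ is drawn. A *$\delta$-distortion* is any system in which, given that history, the density of $s_{t+1}$ lies between $1-\delta$ and $1+\delta$ times its nominal density. We write $\ell'(\pi)$ for the loss in such a system, with no action adversary.

No relation between the error and the actuators is assumed. For instance, any dynamics $f'$ with $|f'-f|\le\varepsilon$ outside the failure set is covered.

## 3. Model Robustness of the Probabilistic Criterion

In this section we state the main guarantee, characterize when it holds, and apply it to learned models. We need one property of the system.

**Definition 2.** Let $0<h\le\sigma/4$ and $k\ge1$. A *leader* starts at any time in any state $s_0$, and follows $\pi$ in the nominal model. A *follower* starts at $s_0+z_0$ with $|z_0|\le h$, receives the same noise, and ignores $F$. At each step a measurable controller sees the past and the leader's current action, and chooses the follower's action in $\mathcal A$. Let $z_j$ be the offset between the two after $j$ steps. The policy is *$(h,k)$-trackable* if some controller ensures, for every noise sequence,
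$$|z_j|\le\sigma/4\quad(j<k),\qquad |z_k|\le h/16 .$$
Each bound is required only if the leader has not failed at an earlier step.

The follower does not use $\pi$, so this places no condition on the regularity of the policy or the stability of its closed loop. It asks for local stabilizability around trajectories and a little spare actuation. If a tracking controller with values in $\mathcal A$ achieves $|z_j|\le\Lambda\varrho^j|z_0|$ for $|z_0|\le h_0$, with $\varrho<1$, one may take
$$h=\min\{h_0,\ \sigma/(4\Lambda)\},\qquad k=\lceil\log(16\Lambda)/(1-\varrho)\rceil .$$

Our main result is the following (see proof in Appendix A).

**Theorem 1.** *Let $\pi$ be $(h,k)$-trackable. Consider either*

*(a) an $\varepsilon$-perturbation, with $\eta=8k\varepsilon/h$; or*

*(b) Laplace noise and a $\delta$-distortion, with $\eta=12nk\sigma\delta/h$.*

*If $\eta\le\alpha$, then for every reward, failure set, initial state and discount factor,*
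$$(1-\eta)\,\ell'(\pi)\le\ell_{P,\alpha}(\pi).$$
*In particular, $1-\eta$ times the probability of ever failing in the erroneous model is at most the supremum, over PR adversaries, of this probability in the nominal model.*

The proof does not imitate the perturbed trajectory. Call the *action gap* of a state the extra robust loss caused by the worst action there. The PR criterion charges the policy $\alpha$ times the action gap at every state it visits. A model error, in turn, costs an amount proportional to the local variation of the robust loss function. We show that this variation, in any direction, is bounded by the costs and action gaps of the following steps. Thus the damage is covered by charges that the criterion collects slightly later.

**Remark 1.** Both the spare actuation and the adversarial choice of overrides are needed. Let $s_{t+1}=s_t+a_t+\xi_{t+1}$ with Laplace noise and $\mathcal A=[-1,1]$, and add a constant drift $\varepsilon>0$. For $\pi\equiv1$ no adversary can match the resulting speed. For $\pi\equiv0$ uniformly random overrides produce no drift.

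### 3.1 Linear Systems

Recall that $(A,B)$ is *stabilizable* if $A+BK$ has spectral radius below one for some $K$. This is exactly the condition under which action robustness transfers (see proof in Appendix B.1).

**Theorem 2.** *Let $f(s,a)=As+Ba$ with Laplace noise, and let $\mathcal A_0$ be a compact subset of the interior of $\mathcal A$.*

*(i) If $(A,B)$ is stabilizable, there is a constant $C=C(A,B,\sigma,\mathcal A_0,\mathcal A)$ such that $(1-C\varepsilon)\ell'(\pi)\le\ell_{P,\alpha}(\pi)$ for every policy with values in $\mathcal A_0$ and every $\varepsilon$-perturbation with $C\varepsilon\le\alpha$.*

*(ii) Otherwise, for every $\varepsilon>0$ there are a failure set and an $\varepsilon$-perturbation with the following property. From $s_0=0$, however the actions are chosen, the failure probability is at most $0.01$ in the nominal model and at least $0.99$ in the perturbed one.*

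Gaussian noise does not satisfy (1), but it costs only a mild factor, for linear and nonlinear systems alike (see proof in Appendix B.2).

**Corollary 3.** *Let $\xi\sim\mathcal N(0,\varsigma^2I)$ and use the Euclidean norm. For $\beta\in(0,1)$ put $\sigma=\varsigma/\sqrt{2n+3\log(1/\beta)}$. Under the remaining hypotheses of Theorem 1(a),*
$$(1-\eta)\,\ell'(\pi)\le\ell_{P,\alpha}(\pi)+\frac{2\beta}{1-\gamma}.$$

### 3.2 Action Robustness as Regularization

Now let $f$ be the true dynamics, and let $\hat f$ be a learned model with the same noise and $|\hat f-f|\le\varepsilon$. We train in $\hat f$ with a compact action set $\mathcal A'\subset\mathcal A$, over a class $\Pi$ of policies that are $(h,k)$-trackable in that system. We also assume that every policy with values in $\mathcal A'$ is $(h,k)$-trackable in $f$, using actions in $\mathcal A$.

**Corollary 4.** *Suppose $\eta=8k\varepsilon/h\le\alpha\le1/2$, and let $\hat\pi$ minimize the PR loss in the learned model over $\Pi$. Then, in the true system,*
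$$\ell(\hat\pi)\le(1-\eta)^{-2}\inf_{\pi\in\Pi}\ell_{P,2\alpha}(\pi).$$

The proof is in Appendix B.3. The statement resembles a margin bound: the unperturbed loss of the learned policy is controlled by the robust loss of the best competitor. The accuracy required of the model depends neither on the horizon nor on the size of $\Pi$.

### 3.3 Finite MDPs

Let the state and action sets be finite, with kernel $P$, initial distribution $\rho$ and no failure set. Here policies and rewards are stationary. Let $d^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ be the occupancy measure, and $d^\pi(s)$ its marginal. For a function $V$ on the states, define
$$\Delta_V(s,a)=V(s)-\gamma PV(s,a),\qquad R_V(s)=\max_a|\Delta_V(s,a)|,$$
$$D_V(s,a)=\gamma\sum_{s'}P(s'|s,a)\,|V(s')-PV(s,a)|.$$

**Definition 3.** The *Poincaré constant* $\kappa$ of the MDP is the least $\kappa\ge1$ such that, for all $V$ and $\pi$,
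$$\sum_{s,a}d^\pi(s,a)D_V(s,a)\le\kappa\sum_sd^\pi(s)R_V(s).$$

In words, $\kappa$ is large when some quantity is moved persistently by the noise and hardly at all by the actions. Let $\pi_\alpha$ be the policy that follows $\pi$, except that with probability $\alpha$ it acts uniformly at random. The next result shows that $\kappa$ is the exchange rate between model errors and action overrides (see proof in Appendix C.1).

**Theorem 5.** *(i) Let $|P'-P|\le\delta P$ entrywise, with $12|\mathcal A|\kappa\delta\le\alpha$. For every $\pi$ there is an adversary $\bar\pi$ such that the occupancy $d$ of $(1-\alpha)\pi+\alpha\bar\pi$ under $P$ and the occupancy $d'$ of $\pi_\alpha$ under $P'$ satisfy*
$$\sum_a|d(s,a)-d'(s,a)|\le3\kappa\delta\,d'(s)\qquad\text{for all }s. \tag{2}$$
*Hence $\ell'(\pi_\alpha)\le\ell_{P,\alpha}(\pi)+3\kappa\delta$ for every reward.*

*(ii) Conversely, let $C\ge1$. Suppose that for all $\alpha$, all $\pi$ and all $P'$ with $|P'-P|\le(\alpha/C)P$, some adversary achieves (2) with $\alpha d'(s)$ on the right. Then $C\ge\kappa/2$.*

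The best such $C$ therefore lies between $\kappa/2$ and $12|\mathcal A|\kappa$. It can be bounded independently of the horizon and the number of states (see proof in Appendix C.2).

**Proposition 6.** *Let $P$ be obtained from a kernel $P_0$ by replacing the action with a uniform one with probability $\theta\in(0,1)$. Suppose that any two states in the support of the same $P(\cdot|s,a)$ can be led, under $P_0$, to the same distribution by two action sequences of length $k$. Then $\kappa\le4k(|\mathcal A|/\theta)^{k-1}/(1-\theta)$.*

For example, take a position $p$ and a velocity $u$ in $\mathbb Z_N$, with $p'=p+u+\xi$, $u'=u+a$ and $a,\xi\in\{-1,0,1\}$. No action affects the next position. Nevertheless $k=4$ works for every $N$: one step equalizes the velocities, and three more remove a position gap of at most four.

## 4. Model Robustness of the Noisy Criterion

Tessler et al. (2019) associate the NR criterion with persistent forces and the PR criterion with sudden pushes. One would therefore expect NR to be the better protection against a small constant error. For general policies the opposite is true.

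Consider the double integrator
$$p_{t+1}=p_t+u_t+\xi^p_{t+1},\qquad u_{t+1}=u_t+a_t+\xi^u_{t+1},\qquad\mathcal A=[-1,1],$$
started at the origin, with Laplace noise of scale $\sigma\le1$. The gain $K=(-1,-2)$ at most doubles an offset in the first step and removes it in the second. Hence every policy with values in $[-\frac12,\frac12]$ is $(\sigma/8,2)$-trackable, and Theorem 1 applies whenever $\varepsilon\le\alpha\sigma/128$. The next result gives the opposite bounds (see proof in Appendix D.1).

**Theorem 7.** *There is an absolute constant $C$ with the following property. For every $\sigma\in[0,1]$ and $\varepsilon>0$ there are a policy with values in $[-\frac12,\frac12]$ and a failure set such that, in each case below, the failure probability is at most $0.01$ against every action adversary, and at least $0.99$ under the constant perturbation $w=(\varepsilon,0)$.*

*(i) The adversary is PR, and $\min\{1,\varepsilon/\sigma\}\ge C(\alpha+e^{-1/(64\sigma)})$.*

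*(ii) The adversary is NR, $\alpha\le1/96$, and $\min\{1,\varepsilon/\sigma\}\ge Ce^{-1/(64\sigma)}$.*

*Here $\sigma=0$ means no noise, and the expressions are read as limits.*

Part (i) shows that the order $\alpha\sigma$ is optimal for small $\alpha\ge e^{-1/(64\sigma)}$. Part (ii) shows that a nearly optimal NR policy can be destroyed by an exponentially small error. Without noise, neither criterion certifies any positive error for all policies.

### 4.1 Smooth Policies

The policy in Theorem 7 reads fine digits of the state and stores what it finds in coarse ones. Smoothness rules this out. First, the NR criterion suffices for Lipschitz policies.

**Proposition 8.** *In the setting of Theorem 2(i), let $\mathcal A$ be convex, and let $\pi$ be stationary, deterministic and $L$-Lipschitz with values in $\mathcal A_0$. For a constant $C=C(A,B,\mathcal A_0,\mathcal A)$ and every $\varepsilon$-perturbation,*
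$$\Big(1-C\varepsilon\max\Big\{\frac1\sigma,\frac{1+L}{\alpha}\Big\}\Big)\,\ell'(\pi)\le\ell_{N,\alpha}(\pi).$$

Second, if the system has no noise, the agent can supply it. Given any $\pi$, let $\pi^{\rm sm}$ add independent Laplace noise of scale $\sigma$ to both the input and the output of $\pi$.

**Proposition 9.** *Let $s_{t+1}=As_t+Ba_t$ be stabilizable, with unconstrained actions and no noise. There is a constant $C=C(A,B)$ with the following property. For every $\varepsilon$-perturbation with $C\varepsilon\le\alpha\sigma$, the perturbed trajectory of $\pi^{\rm sm}$ can be coupled with its nominal trajectory under some PR adversary so that the two stay within $C\varepsilon$ forever.*

Both proofs are in Appendix D.2.

## 5. Related Work

**Robust RL:** Adversarial forces were used in training by Pinto et al. (2017). The criteria studied here are due to Tessler et al. (2019), whose representation of a PR-MDP as a Robust MDP covers matched errors. Liu et al. (2023) study the sample complexity of solving a PR-MDP. The closest result in spirit is that of Eysenbach & Levine (2022). They show that maximum entropy RL with a transformed reward lower-bounds a robust objective, for a policy-dependent set of models. Hanna & Stone (2017) learn action transformations that make a simulator resemble the real system. Theorem 5 identifies when small changes of action can do so at the level of occupancy measures.

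**Perturbation bounds:** The simulation lemma (Kearns & Singh, 2002) bounds the change in loss by $O(\delta/(1-\gamma))$, and its sharp form has the same dependence on the horizon (Lobel & Parr, 2024). For relative errors and stationary policies, the horizon can be replaced by the number of states (O'Cinneide, 1993; Solan, 2003; Zhang et al., 2022). Wasserstein bounds restrict the Lipschitz constant of the dynamics (Asadi et al., 2018). Theorem 1 avoids all three dependencies by comparing with the action robust loss. Its telescoping steps are forms of the performance difference lemma (Kakade & Langford, 2002).

**Control:** Matching conditions are classical (Corless & Leitmann, 1981). Tube methods (Mayne et al., 2005) handle unmatched disturbances by adding a tracking controller to the deployed policy, and contraction metrics (Manchester & Slotine, 2017) provide such controllers for nonlinear systems. In Theorem 1 the tracking controller appears only in the proof. Absorbing small state errors into a larger control range is a theme of Colonius & Kliemann (2000). Bounding the variation of a function by steering away an offset, up to a small remainder, is an idea we borrow from the gradient estimates of Hairer & Mattingly (2006).

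**Robust Supervised Learning:** Xu & Mannor (2012) connect robustness with generalization, and Corollary 4 is a statement of this kind for control. Proposition 9 combines a tube argument with the likelihood ratio bound behind randomized smoothing (Lecuyer et al., 2019).

## 6. Summary

Adversarial overrides of a small fraction of the actions protect a policy against all sufficiently small model errors, including errors that no action can reproduce. For linear systems this happens exactly under stabilizability, and for finite MDPs it is governed by a Poincaré constant. Additive action perturbations give comparable protection for Lipschitz policies, but not in general.

Theorem 1 requires process noise and tolerates only errors below the noise scale. Theorem 7 shows that both restrictions are unavoidable for arbitrary policies. Our results do not cover policies with memory, or contact dynamics for which Definition 2 fails. They therefore do not apply literally to the MuJoCo experiments of Tessler et al. (2019).

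## A. Proof of Theorem 1

### A.1 Preliminaries

All functions below may carry a time index, which we suppress. We use $e^{1/4}\le4/3$ throughout. For a bounded Borel function $g$, let $\widetilde g(y)=\mathbb E\,g(y+\xi)$. If $g\ge0$, then (1) gives
$$\widetilde g(y+z)\le e^{|z|/\sigma}\,\widetilde g(y). \tag{3}$$

Let $V(s)\in[0,1]$ be the PR loss of $\pi$ from $s$, and let
$$Q(s,a)=(1-\gamma)(1-r(s,a))+\gamma\widetilde V(f(s,a)).$$
The function $Q$ is continuous in $a$. The Bellman equation of the adversary's MDP states that $V=1$ on $F$, and that elsewhere
$$V(s)=(1-\alpha)\,\mathbb E_{a\sim\pi(s)}Q(s,a)+\alpha\max_{b\in\mathcal A}Q(s,b).$$
For $s\notin F$, define the cost and the action gap by
$$c(s)=(1-\gamma)\big(1-\mathbb E_{a\sim\pi(s)}r(s,a)\big),\qquad G(s)=\max_bQ(s,b)-\mathbb E_{a\sim\pi(s)}Q(s,a).$$
On $F$ put $c=1$ and $G=0$. Both functions are nonnegative. In any model, the loss of $\pi$ equals $\mathbb E\sum_{t\le\tau}\gamma^tc(s_t)$. For every state $s$ and every $b\in\mathcal A$, the Bellman equation gives
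$$V(s)=c(s)+\alpha G(s)+\gamma\mathbf 1_{s\notin F}\,\mathbb E_{a\sim\pi(s)}\widetilde V(f(s,a)), \tag{4}$$
$$V(s)\ge\gamma\widetilde V(f(s,b))-(1-\alpha)G(s). \tag{5}$$
On $F$, inequality (5) holds because $V=1$ there.

We measure the local variation of $V$ by
$$M(y)=\sup_{|z|\le h}\mathbb E\big(V(y+\xi)-V(y+z+\xi)\big)_+ .$$
As a supremum of functions satisfying (3), $M$ also satisfies (3), and so it is continuous. The negative part of the same difference has mean at most $M(y+z)$. Hence
$$\mathbb E\,|V(y+\xi)-V(y+z+\xi)|\le\tfrac73M(y)\qquad(|z|\le h). \tag{6}$$
Finally, define the positive linear operator
$$\mathcal Tg(y)=\gamma\,\mathbb E\big[\mathbf 1_{y+\xi\notin F}\;g(f(y+\xi,a))\big],\qquad a\sim\pi(y+\xi).$$

The proof has two ingredients. We first bound the effect of one erroneous transition by $M$. We then bound $M$ by future costs and action gaps.

### A.2 One Erroneous Transition

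**Lemma 10.** *In both cases of Theorem 1 there is $\vartheta\in(0,1]$ with $\vartheta^k\ge11/12$ such that the following holds. Given the history up to $(s_t,a_t)$, let $y=f(s_t,a_t)$ and let $q$ be the density of $s_{t+1}$. Then*
$$q\ge\vartheta\,\mu(\cdot-y),\qquad\int Vq\le\widetilde V(y)+\frac{\eta}{2k}M(y).$$

*Proof.* For a unit vector $u$, let $W(x)=h^{-1}\int_0^hV(x+tu)\,dt$. On every line in direction $u$, the function $W$ is Lipschitz, with derivative $\partial_uW(x)=(V(x+hu)-V(x))/h$ almost everywhere. By (6), for every $y$,
$$\mathbb E|V-W|(y+\xi)\le\tfrac73M(y),\qquad\mathbb E|\partial_uW|(y+\xi)\le\tfrac7{3h}M(y). \tag{7}$$

*Case (a).* Since $\eta\le1$, we have $\varepsilon\le h$ and $k\varepsilon/\sigma\le1/32$. So $\vartheta=e^{-\varepsilon/\sigma}$ has the required properties, by (1).

Condition on $w_t=w$, and write $w=|w|u$. Integrating the second bound of (7) along the segment from $y$ to $y+w$, and using (3) for $M$, gives
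$$|\widetilde W(y+w)-\widetilde W(y)|\le\frac43\cdot\frac{7\varepsilon}{3h}M(y).$$
Moreover,
$$|\mu(x-w)-\mu(x)|\le(e^{\varepsilon/\sigma}-1)\mu(x)\le\frac{\varepsilon}{3h}\mu(x).$$
By the first bound of (7), the function $\widetilde V-\widetilde W$ therefore changes by at most $\frac{\varepsilon}{3h}\cdot\frac73M(y)$ between $y$ and $y+w$. The two contributions add up to at most $(4\varepsilon/h)M(y)=\frac\eta{2k}M(y)$.

*Case (b).* Here $k\delta\le1/48$, so we may take $\vartheta=1-\delta$.

The tail of the one-dimensional Laplace law equals $\sigma$ times its density. Hence, by Fubini's theorem,
$$\mathbb E|\phi(\xi_i)-\phi(0)|\le\sigma\,\mathbb E|\phi'(\xi_i)|$$
for Lipschitz $\phi$. Apply this to $W$, with $u$ the $i$-th coordinate vector and the other coordinates fixed. Together with (7), it shows that $V(y+\xi)$ is within $\frac73(1+\sigma/h)M(y)$, in $L^1$, of a variable that does not depend on $\xi_i$.

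Since $\sigma/h\ge4$, resampling $\xi_i$ changes $V(y+\xi)$ by at most $(6\sigma/h)M(y)$ in $L^1$. Resampling the $n$ coordinates in turn and using Jensen's inequality gives
$$\mathbb E|V(y+\xi)-\widetilde V(y)|\le\frac{6n\sigma}{h}M(y).$$
Therefore
$$\int Vq-\widetilde V(y)=\int\big(V-\widetilde V(y)\big)\big(q-\mu(\cdot-y)\big)\le\frac{6n\sigma\delta}{h}M(y)=\frac\eta{2k}M(y).\qquad\blacksquare$$

### A.3 Action Gaps Control the Variation

**Lemma 11.** *If $\pi$ is $(h,k)$-trackable, then*
$$M\le\sum_{j=0}^{k-1}\mathcal T^j\big(\widetilde c+\tfrac43\widetilde G\big)+\tfrac14\mathcal T^kM .$$

*Proof.* Fix $y_0$ and $z_0$ with $|z_0|\le h$. Start the leader of Definition 2 at $s_0=y_0+\xi_0$, and let $\tau$ be its failure time. Put $y_{j+1}=f(s_j,a_j)$. The states of the leader and the follower are
$$s_j=y_j+\xi_j,\qquad s'_j=y_j+z_j+\xi_j.$$
The variables $y_j$ and $z_j$, and the event $\{\tau\ge j\}$, are determined before $\xi_j$ is drawn.

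Let $E_j=V(s_j)-V(s'_j)$. Apply (4) to the leader, and (5) to the follower with the action chosen by the controller. On $\{\tau\ge j\}$ this gives
$$E_j\le c(s_j)+\alpha G(s_j)+(1-\alpha)G(s'_j)+\gamma\mathbf 1_{s_j\notin F}\,\mathbb E_j\big[\widetilde V(y_{j+1})-\widetilde V(y_{j+1}+z_{j+1})\big],$$
where $\mathbb E_j$ conditions on the history up to $(s_j,s_j')$. If $s_j\in F$, the inequality holds because $E_j\le1=c(s_j)$.

For $j<k-1$ we rewrite the last expectation as $\mathbb E_jE_{j+1}$. For $j=k-1$ we use the estimate
$$|\widetilde V(y+z)-\widetilde V(y)|\le\frac{4|z|}{h}M(y)\qquad(|z|\le h),$$
which was proved in case (a) of Lemma 10 using only (1). Since $|z_k|\le h/16$, iterating yields
$$E_0\le\mathbb E_0\Big[\sum_{j<k}\gamma^j\mathbf 1_{\tau\ge j}\big(c(s_j)+\alpha G(s_j)+(1-\alpha)G(s'_j)\big)+\tfrac14\gamma^k\mathbf 1_{\tau\ge k}M(y_k)\Big].$$
The right side is nonnegative, so it also bounds $(E_0)_+$.

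Now take full expectations. Integrating over $\xi_j$ turns $c(s_j)$ and $G(s_j)$ into $\widetilde c(y_j)$ and $\widetilde G(y_j)$. It turns $G(s_j')$ into $\widetilde G(y_j+z_j)$, which is at most $\frac43\widetilde G(y_j)$ by (3), since $|z_j|\le\sigma/4$. Finally,
$$\mathbb E\big[\gamma^j\mathbf 1_{\tau\ge j}\,g(y_j)\big]=\mathcal T^jg(y_0).$$
Taking the supremum over $z_0$ proves the lemma. $\blacksquare$

### A.4 Conclusion of the Proof

From now on, expectations refer to $\pi$ running in the erroneous model. Put $y_t=f(s_{t-1},a_{t-1})$, and define
$$\langle g\rangle=\mathbb E\sum_{t\ge1}\gamma^t\mathbf 1_{\tau\ge t}\,g(y_t),\qquad\Gamma=\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1_{\tau\ge t}\,G(s_t).$$
These quantities are finite for bounded $g$. The first inequality of Lemma 10 gives, for $g\ge0$,
$$\vartheta\langle\mathcal Tg\rangle\le\langle g\rangle,\qquad\vartheta\langle\widetilde c\rangle\le\ell'(\pi),\qquad\vartheta\langle\widetilde G\rangle\le\Gamma.$$
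Applying $\langle\cdot\rangle$ to Lemma 11 and using $\vartheta^{-k}\le12/11$, we obtain
$$\langle M\rangle\le\tfrac{12}{11}k\big(\ell'(\pi)+\tfrac43\Gamma\big)+\tfrac3{11}\langle M\rangle.$$
Hence
$$\langle M\rangle\le2k\big(\ell'(\pi)+\Gamma\big). \tag{8}$$

Next, evaluate $\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1_{\tau\ge t}V(s_t)$ in two ways. By (4), it equals
$$\ell'(\pi)+\alpha\Gamma+\langle\widetilde V\rangle.$$
By the second inequality of Lemma 10, it is at most
$$V(s_0)+\langle\widetilde V\rangle+\frac\eta{2k}\langle M\rangle.$$
Combining these with (8),
$$\ell'(\pi)+\alpha\Gamma\le V(s_0)+\eta\big(\ell'(\pi)+\Gamma\big).$$
Since $\eta\le\alpha$ and $\Gamma\ge0$, we conclude that $(1-\eta)\ell'(\pi)\le V(s_0)=\ell_{P,\alpha}(\pi)$.

For the last claim, take $r\equiv1$, bound the robust loss using $\mathbb E\gamma^\tau\le\Pr(\tau<\infty)$, and let $\gamma\to1$. $\blacksquare$

## B. Linear Systems, Gaussian Noise and Learned Models

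### B.1 Proof of Theorem 2

**(i)** Choose a stabilizing $K$. Let $\Lambda=\sup_{j\ge0}\|(A+BK)^j\|$, and choose $k$ with $\|(A+BK)^k\|\le1/16$. Choose $m>0$ such that $\mathcal A$ contains every point within distance $m$ of $\mathcal A_0$. The follower adds $Kz_j$ to the leader's action, so $z_j=(A+BK)^jz_0$. Every policy with values in $\mathcal A_0$ is then $(h,k)$-trackable with
$$h=\Lambda^{-1}\min\{\sigma/4,\ m/(1+\|K\|)\}.$$
Theorem 1 gives the claim with $C=8k/h$.

**(ii)** By the Hautus test, there are a nonzero $v\in\mathbb C^n$ and $\lambda\in\mathbb C$ with
$$v^\top A=\lambda v^\top,\qquad v^\top B=0,\qquad|\lambda|\ge1.$$
Rescale $v$ so that $v^\top u=1$ for some coordinate vector $u$. We use errors $w_{t-1}=\omega_tu$ with real $|\omega_t|\le\varepsilon$. Whatever the actions are, $x_t=v^\top s_t$ obeys
$$x_t=\lambda x_{t-1}+\omega_t+\zeta_t,\qquad\zeta_t=v^\top\xi_t,\qquad x_0=0.$$
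The failure set will be empty except at one time $N$.

*Case $|\lambda|=1$.* Take $\omega_t=\varepsilon\operatorname{Re}\lambda^{N-t}$. In both models $\operatorname{Re}x_N$ has variance $O(N)$. Its mean is zero in the nominal model. In the perturbed model its mean is
$$\varepsilon\sum_{j<N}(\operatorname{Re}\lambda^j)^2\ge\varepsilon N/2-O(1).$$
By Chebyshev's inequality, the set $\{\operatorname{Re}x_N\ge\varepsilon N/4\}$ works for large $N$.

*Case $|\lambda|>1$.* Here the final state records the earlier ones in its digits, and the error biases those digits. Fix $\nu>0$ so small that
$$\nu\varepsilon\le1,\qquad\nu^2\,\mathbb E|\zeta_1|^2\le1-|\lambda|^{-2}.$$
Let $q$ be a large integer. For $j\ge1$ put $X_j=\operatorname{Re}(\lambda x_{jq-1})$ and $\omega_{jq}=\varepsilon\cos(\nu X_j)$. All other $\omega_t$ are zero. Define
$$\psi_j=\sin\big(\nu\operatorname{Re}(\lambda^{1-q}x_{jq+q-1})\big)=\sin\big(\nu(X_j+\omega_{jq}+Y_j)\big),\qquad Y_j=\operatorname{Re}\sum_{i=0}^{q-1}\lambda^{-i}\zeta_{jq+i},$$
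where $\omega_{jq}$ is omitted in the nominal model.

Let $\mathcal F_j$ be generated by the noise up to time $jq-1$. The variable $Y_j$ is symmetric and independent of $\mathcal F_j$. By the choice of $\nu$, the number $\chi=\mathbb E\cos(\nu Y_j)$ is at least $1/2$. Thus
$$\mathbb E[\psi_j\mid\mathcal F_j]=\chi\sin\big(\nu(X_j+\omega_{jq})\big).$$
In the nominal model this equals $\chi\sin(\nu X_j)$. In the perturbed model, Taylor's theorem shows that it is at least
$$\chi\big(\sin(\nu X_j)+\tfrac12\nu\varepsilon\cos^2(\nu X_j)\big).$$

For $j\ge2$, conditionally on $\mathcal F_{j-1}$, the variable $X_j$ contains the independent summand $\operatorname{Re}(\lambda^qv)^\top\xi_{(j-1)q}$. We have $|\operatorname{Re}(\lambda^qv)|\to\infty$ as $q\to\infty$. For real $\lambda$ this holds because $\operatorname{Re}v\ne0$. For nonreal $\lambda$ it holds because $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent.

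By the Riemann–Lebesgue lemma, the conditional means of $e^{i\nu X_j}$ and $e^{2i\nu X_j}$ are therefore $o(1)$ as $q\to\infty$, uniformly in $j$ and in the past. Hence $\mathbb E[\psi_j\mid\mathcal F_{j-1}]$ is $o(1)$ in the nominal model, and at least $\nu\varepsilon/8-o(1)$ in the perturbed one. The centered variables $\psi_j-\mathbb E[\psi_j\mid\mathcal F_{j-1}]$ are bounded, and are uncorrelated at lags of two or more. Their average over $2\le j\le J$ is thus $O(J^{-1/2})$ in $L^2$.

Let $N=(J+1)q-1$, and define a function of the final state by
$$S=\frac1{J-1}\sum_{j=2}^J\sin\big(\nu\operatorname{Re}(\lambda^{jq-N}x_N)\big).$$
The difference
$$\lambda^{jq-N}x_N-\lambda^{1-q}x_{jq+q-1}=\sum_{t=jq+q}^N\lambda^{jq-t}(\omega_t+\zeta_t)$$
has mean modulus $O(|\lambda|^{-q})$. So $S$ is within $O(|\lambda|^{-q})$, in $L^1$, of the average of the $\psi_j$. The set $\{S\ge\nu\varepsilon/16\}$ works for large $q$ and $J$. $\blacksquare$

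### B.2 Proof of Corollary 3

Rescale so that $\varsigma=1$, and put $R=1/\sigma$. Let $\psi(x)=|x|^2/2$ for $|x|\le R$, and $\psi(x)=R|x|-R^2/2$ otherwise. The density $\mu\propto e^{-\psi}$ satisfies (1).

On the ball $|x|\le R$, this density is at most the Gaussian one. Hence their total variation distance is at most $\mu(|x|>R)$. Outside the ball we have $\psi(x)\ge\psi(x/2)+3R^2/8$, so
$$\mu(|x|>R)\le2^ne^{-3R^2/8}\le\beta.$$

Couple the two noises so that they differ with probability at most $\beta$ at each step. Under any fixed policy, adversary and error rule, the loss then changes by at most $\sum_{t\ge1}\gamma^t\beta\le\beta/(1-\gamma)$. Apply Theorem 1 with noise $\mu$, and use this estimate on both sides. $\blacksquare$

### B.3 Proof of Corollary 4

Let $\hat\ell_{P,\alpha}$ denote the PR loss in the learned model, and fix $\pi\in\Pi$. Theorem 1 with nominal model $\hat f$ gives
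$$(1-\eta)\ell(\hat\pi)\le\hat\ell_{P,\alpha}(\hat\pi)\le\hat\ell_{P,\alpha}(\pi).$$
Let $\pi'=(1-\alpha)\pi+\alpha\bar\pi$, where $\bar\pi$ is an optimal Markov adversary in the learned model. Then $\hat\ell_{P,\alpha}(\pi)$ is the ordinary loss of $\pi'$ under $\hat f$. Theorem 1 with nominal model $f$, applied to $\pi'$, gives
$$(1-\eta)\hat\ell_{P,\alpha}(\pi)\le\ell_{P,\alpha}(\pi')\le\ell_{P,2\alpha}(\pi).$$
The last step holds because $(1-\alpha)^2\ge1-2\alpha$. $\blacksquare$

## C. Finite MDPs

### C.1 Proof of Theorem 5

We use the standard linear programming description of occupancies. A vector $d\ge0$ is an occupancy measure under $P$ if and only if
$$\sum_{s,a}d(s,a)\Delta_V(s,a)=\rho^\top V\qquad\text{for all }V. \tag{9}$$
In that case it belongs to the policy $d(s,a)/d(s)$, defined arbitrarily where $d(s)=0$.

**(i)** The Poincaré inequality is given only for nominal occupancies, so we carry it along a path of models. Let $P_x=P+x(P'-P)$ for $x\in[0,1]$, and let $d_x$ be the occupancy of $\pi_\alpha$ under $P_x$. Call $x$ *good* if some nominal occupancy $d$ satisfies $|d-d_x|\le d_x/2$ entrywise. Clearly $0$ is good.

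Suppose that $x$ is good. Then for every $V$,
$$\sum d_xD_V\le2\sum dD_V\le2\kappa\sum dR_V\le3\kappa\sum d_xR_V.$$
By (9) for the kernel $P_x$,
$$\Big|\rho^\top V-\sum d_x\Delta_V\Big|=\Big|\gamma\sum d_x\,(P-P_x)V\Big|\le\delta\sum d_xD_V\le3\kappa\delta\sum_sd_x(s)\max_a|\Delta_V(s,a)|.$$
The expression inside the first absolute value is therefore a linear functional of $\Delta_V$, dominated by the seminorm on the right. By the Hahn–Banach theorem it equals $\sum m\Delta_V$ for some $m$ with
$$\sum_a|m(s,a)|\le3\kappa\delta\,d_x(s)\qquad\text{for all }s.$$
Thus $d_x+m$ satisfies (9). Since $d_x(s,a)\ge\alpha d_x(s)/|\mathcal A|$, the hypothesis gives $|m|\le d_x/4$. So $d_x+m$ is a nominal occupancy, and the tolerance $1/2$ has improved to $1/4$.

Because $\delta<1$, all the $d_x$ have the same support, and on this support $\log d_x$ is uniformly continuous in $x$. Hence every point within a fixed distance of a good point is good. It follows that $x=1$ is good, and $d=d_1+m$ satisfies (2).

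Put $b=3\kappa\delta\le\alpha/(4|\mathcal A|)$. Wherever $d(s)>0$,
$$\frac{d(s,a)}{d(s)}\ge\frac{\pi_\alpha(a|s)-b}{1+b}\ge\pi_\alpha(a|s)-2b\ge(1-\alpha)\pi(a|s).$$
The policy of $d$ can therefore be written as $(1-\alpha)\pi+\alpha\bar\pi$. Summing (2) over $s$ and using $\sum_sd'(s)=1/(1-\gamma)$ gives the bound on the loss.

**(ii)** Fix $V$ and $\pi$, and let $\delta=\alpha/C$. For each $(s,a)$, put $g(s')=\operatorname{sign}(V(s')-PV(s,a))$ and
$$P'(s'|s,a)=P(s'|s,a)\Big(1+\frac\delta2\big(g(s')-Pg(s,a)\big)\Big).$$
This is a kernel with $|P'-P|\le\delta P$ and $\gamma(P'-P)V=\frac\delta2D_V$. Subtracting the equations (9) for the two models gives
$$\frac\delta2\sum d'D_V=\sum(d'-d)\Delta_V\le\alpha\sum d'R_V.$$
As $\alpha\to0$ we have $d'\to d^\pi$. Hence the Poincaré inequality holds with the constant $2C$. $\blacksquare$

### C.2 Proof of Proposition 6

Let $\Delta^0_V$ be the residual for $P_0$. The residuals $\Delta_V$ and $\Delta_V^0$ have the same average over actions, and $\Delta_V$ equals $(1-\theta)\Delta^0_V$ plus $\theta$ times this average. Hence $|\Delta^0_V|\le2R_V/(1-\theta)$. Also, $P_0(\cdot|s,a)\le(|\mathcal A|/\theta)P^\pi(\cdot|s)$ for every $a$ and $\pi$.

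Let $y,y'$ be two successors of $(s,a)$, and telescope $V$ along the two action sequences. The terms at step $k$ cancel, so
$$|V(y)-V(y')|\le\frac{2}{1-\theta}\Big(\frac{|\mathcal A|}\theta\Big)^{k-1}\sum_{j<k}\gamma^j\big[(P^\pi)^jR_V(y)+(P^\pi)^jR_V(y')\big].$$
For independent $y,y'\sim P(\cdot|s,a)$, we have $D_V(s,a)\le\gamma\,\mathbb E|V(y)-V(y')|$. Sum this against $d^\pi$, and use $\gamma^{j+1}d^\pi(P^\pi)^{j+1}\le d^\pi$ for the state marginals. $\blacksquare$

## D. Lower Bounds and Smooth Policies

### D.1 Proof of Theorem 7

Put $L=\max\{\sigma,\varepsilon\}$ and $x=\varepsilon/L=\min\{1,\varepsilon/\sigma\}$. Let $\varphi_j$ be the angle of $j$ quarter turns. The *level* $i$ of a state is the integer nearest to $16u$, and its *counter* is $\lfloor i/4\rfloor$. The policy chooses a target level $i^*$ and plays $a=i^*/16-u$.

- At even times it draws $j\in\{0,1,2,3\}$ with probability $\frac14\big(1+\cos((p+u)/L+\varphi_j)\big)$, and sets $i^*=4\lfloor i/4\rfloor+j$.
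- At odd times it reads $j=i\bmod4$, draws $\chi\in\{-1,1\}$ with mean $\sin(p/L+\varphi_j)$, and sets $i^*=i-j+4\chi$.

Since $|i^*-i|\le7$, we have $|a|\le1/2$.

Consider a round of two steps that begins at an even time $t$, and condition on the past. Let $\chi^*$ be generated from the same random number as $\chi$, but using the value of $j$ drawn at time $t$. If both target levels are hit, then $\chi=\chi^*$ and the counter changes by exactly $\chi^*$.

The position $p_{t+1}=p_t+u_t+\omega+\xi^p_{t+1}$ is independent of $j$ and is not affected by the executed action. Here $\omega=0$ in the nominal model and $\omega=\varepsilon$ in the perturbed one. The identity
$$\frac14\sum_{j=0}^3\big(1+\cos(y+\varphi_j)\big)\sin(y'+\varphi_j)=\frac12\sin(y'-y)$$
and the characteristic function of the Laplace law give
$$\mathbb E\chi^*=\frac{\sin(\omega/L)}{2(1+\sigma^2/L^2)}.$$
This is zero in the nominal model against every adversary, and at least $x/5$ in the perturbed model.

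A target is hit whenever the velocity deviates from it by less than $1/32$. An NR adversary with $\alpha\le1/96$ changes the action by at most $1/64$. A miss therefore requires either $|\xi^u|\ge1/64$ or a PR override. In every round the counter changes by $O(1+|\xi^u_{t+1}|+|\xi^u_{t+2}|)$.

It follows that the conditional drift of the counter differs from $\mathbb E\chi^*$ by at most $C_1\Theta$, for an absolute constant $C_1$. Here $\Theta=\alpha+e^{-1/(64\sigma)}$ in case (i), and $\Theta=e^{-1/(64\sigma)}$ in case (ii).

Take $C=20C_1$. The drift is then at most $x/20$ against every adversary, and at least $3x/20$ in the perturbed model. The increments have uniformly bounded second moments. Let the failure set consist of the states whose counter is at least $xN/10$ at time $2N$. For large $N$, Chebyshev's inequality for martingales gives both bounds, uniformly over adversaries. $\blacksquare$

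### D.2 Proofs of Propositions 8 and 9

**Proposition 8.** Define new dynamics by $f_\pi(s,b)=f(s,(1-\alpha)\pi(s)+\alpha b)$, and transform the reward in the same way. The policy $\pi$ has the same closed loop in the new system. Its PR loss there, with override probability one, equals $\ell_{N,\alpha}(\pi)$.

Take $K,\Lambda,k,m$ as in Appendix B.1. When the leader is at $s$, let the follower at $s+z$ play
$$b=\pi(s+z)+\frac{\pi(s)-\pi(s+z)+Kz}{\alpha}.$$
Its executed action is $\pi(s)+Kz$, and $b\in\mathcal A$ whenever $(L+\|K\|)|z|\le\alpha m$. So $\pi$ is $(h,k)$-trackable in the new system with
$$h=\Lambda^{-1}\min\{\sigma/4,\ \alpha m/(1+L+\|K\|)\}.$$
If $8k\varepsilon/h\le1$, Theorem 1 gives $(1-8k\varepsilon/h)\ell'(\pi)\le\ell_{N,\alpha}(\pi)$. Otherwise this inequality is trivial. $\blacksquare$

**Proposition 9.** Let $(s_t,a_t)$ be the perturbed trajectory of $\pi^{\rm sm}$, and let $K$ be stabilizing. Run a nominal trajectory $s'_t=s_t+z_t$, with $z_0=0$ and actions $a_t'=a_t+Kz_t$. Then
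$$z_{t+1}=(A+BK)z_t-w_t,$$
so $|z_t|+|Kz_t|\le C\varepsilon$ for all $t$.

Given the joint past, $a'_t$ is distributed as the output of $\pi^{\rm sm}$ at $s'_t$, with its two noises shifted by $-z_t$ and $Kz_t$. By (1), its law is at least
$$e^{-C\varepsilon/\sigma}\pi^{\rm sm}(\cdot|s'_t)\ge(1-\alpha)\pi^{\rm sm}(\cdot|s'_t).$$
The same holds given only the nominal history. The remaining mass, divided by $\alpha$, defines the PR adversary. $\blacksquare$
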